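# Learned Feature Weights Reach the Low-Degree Limit of Low-Rank Biclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far the joint learning of feature weights and biclusters can go. We consider a checkerboard matrix of rank $r$ in Gaussian noise, with $N$ rows and columns in total. The number of clusters, their sizes and their centroids may all vary with $N$, and almost all features may be noise. To each pair of clusters we attach one number $\rho$, defined through two $r\times r$ matrices. We prove that no polynomial of degree $D$ distinguishes the two clusters with correlation above $\rho\cdot\mathrm{poly}(D,r,\log N)$. Conversely, for bounded rank, known model parameters and clusters of at least logarithmic size, alternately learning feature weights and sample weights separates the two clusters without error in polynomial time once $\rho\ge N^{\delta}$, for any fixed $\delta>0$. One formula therefore gives the exponent of the low-degree computational threshold for all of these models. We also show that a broad class of screening and reweighting schemes can need as many rounds as the rank, even with unlimited computation.

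*Keywords:* clustering, feature selection, state evolution, computational thresholds, cumulants

## 1 Introduction

Biclustering groups the samples and the features of a data matrix at the same time. In many applications only a small share of the features carries signal, and the two groupings depend on each other. Informative features are easy to recognize once the sample groups are known, and the sample groups are easy to find once the noise features are gone.

A large literature responds by learning both together. Witten and Tibshirani (2010) alternate between clusters and feature weights, and Ma et al. (2026) iterate feature selection with clustering. Among fusion methods, Chakraborty and Xu (2023) add weights to convex clustering, and Jiang et al. (2026) add sparsity to the convex biclustering of Chi et al. (2017). Our starting point is the biconvex biclustering objective of Rosen, Chi and Xu (2026),

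$$
\gamma\Big(\sum_{i<j}\sqrt{\Phi_{ij}}\,\|U_{i\cdot}-U_{j\cdot}\|+\sum_{k<\ell}\sqrt{\Psi_{k\ell}}\,\|U_{\cdot k}-U_{\cdot\ell}\|\Big)+\frac12\sum_\ell (w_\ell^2+\lambda w_\ell)\|X_{\cdot\ell}-U_{\cdot\ell}\|^2. \tag{1}
$$

Their experiments favor learning the weights $w$ and affinities $\Phi,\Psi$ during the fit over discarding features beforehand. Their error bound, like those of Rosen and Xu (2026), depends on the quality of the affinities supplied. It does not say when correct affinities can be learned, or whether a different kind of algorithm could do better.

Such questions have been answered one model at a time. The usual benchmark is the class of low-degree polynomials, which matches the best known efficient algorithms in many planted problems. Matching bounds are available for a planted submatrix (Schramm and Wein 2022; Sohn and Wein 2025), two sparse clusters (Löffler et al. 2022), and worst-case estimation of block matrices (Luo and Gao 2024). The closest work is Even et al. (2025). They treat biclustering with balanced clusters and sparse clustering with evenly spread signal, with lower bounds for randomly drawn centroids.

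A general prediction comes from statistical physics. For a fixed prior and proportional dimensions, the state evolution of approximate message passing is conjectured to describe the best efficient estimator (Lesieur et al. 2017). Montanari and Wein (2025) prove this against polynomials of constant degree, in rank one with a fixed prior. A fixed prior cannot describe a vanishing share of informative features.

We prove a general result that allows any aspect ratio and priors that change with the dimensions, and that holds against polynomials of polynomially large degree. The threshold is governed by state evolution *started from $r$ revealed rows and $r$ revealed columns*. The gap between our upper and lower bounds does not depend on the number of clusters. The main idea is to reveal the amount of Gaussian side information at which reweighting stalls, and then to show that a single change of basis controls every remaining cumulant.

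Section 2 defines the index $\rho$, Section 3 gives the algorithm, and Section 4 states the main theorem. Section 5 studies uninformative features and the number of rounds needed. Throughout, $X$ has $n$ rows and $p$ columns, $N=n+p\ge3$, and a *line* is a row or a column. We write $\preceq$ for the semidefinite order, $\|x\|_Q^2=x^\top Qx$, and $g$ for a standard Gaussian vector. Constants $C,C_0$ are absolute unless stated otherwise.

## 2 Variational Formulation

Row classes $z_i$ are drawn independently from a distribution $\pi$ on $K$ classes. Column classes $y_\ell$ are drawn independently from a distribution $\omega$ on $L$ classes. We observe

$$
X_{i\ell}=M(z_i,y_\ell)+E_{i\ell}, \tag{2}
$$

with independent standard Gaussian noise. Let $r\ge1$ be the rank of $M$, and factor $M(a,b)=u_a^\top v_b$ with $u_a,v_b\in\mathbb R^r$. Noise features form a class with $v_b=0$. Since $r\le K$, a few sample groups with any number of distinct feature profiles give a model of small rank. Put $\Lambda=r\log N$.

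For $P,Q\succeq0$, define

$$
\begin{aligned}
F_\pi(Q)&=n\,\mathbb E[\hat u\hat u^\top], &\hat u&=\mathbb E[u_z\mid Q^{1/2}u_z+g], & z&\sim\pi,\\
F_\omega(P)&=p\,\mathbb E[\hat v\hat v^\top], &\hat v&=\mathbb E[v_y\mid P^{1/2}v_y+g], & y&\sim\omega.
\end{aligned}
$$

These are the state evolution maps. If each feature is known with precision $P$, then $F_\omega(P)$ measures what the weights $\hat v$ reveal about a sample. Both maps are continuous and bounded. They are monotone for $\preceq$ by Jensen's inequality, because a less precise observation can be simulated from a more precise one.

**Definition 1.** Positive definite matrices $(P,Q)$ form an *$\varepsilon$-barrier* if, for all classes $a,b$,

$$
F_\pi(Q)\preceq\varepsilon^2P,\qquad F_\omega(P)\preceq\varepsilon^2Q,\qquad u_au_a^\top\preceq\varepsilon^2P,\qquad v_bv_b^\top\preceq\varepsilon^2Q. \tag{3}
$$

The *separation index* of two row classes is

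$$
\rho(a,a')=\inf\{\varepsilon:\ \text{some }\varepsilon\text{-barrier has }\|u_a-u_{a'}\|_Q\le1\}.
$$

For column classes, use $\|v_b-v_{b'}\|_P$ instead.

The index does not depend on the factorization. Replacing $(u,v)$ by $(Bu,B^{-\top}v)$ takes a barrier $(P,Q)$ to the barrier $(BPB^\top,B^{-\top}QB^{-1})$. Multiplying $M$ by $t>0$ multiplies $\rho$ by $t$, so $\rho$ is a signal-to-noise ratio.

Choose *anchor* classes $a_1,\dots,a_r$ maximizing $|\det(u_{a_1},\dots,u_{a_r})|$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Cramer's rule gives $u_a=\sum_k\alpha_{ak}u_{a_k}$ with $\alpha_a\in[-1,1]^r$. Hence

$$
u_au_a^\top\preceq rA_\pi,\qquad A_\pi:=\sum_k u_{a_k}u_{a_k}^\top\succ0. \tag{4}
$$

Define column anchors, coordinates $\alpha_b$ and $A_\omega$ in the same way.

The index can now be approximated by a recursion. Starting from zero, iterate

$$
(P,Q)\leftarrow\varepsilon^{-2}\big(F_\pi(Q)+A_\pi,\ F_\omega(P)+A_\omega\big).
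$$

The iterates increase to a $\sqrt r\,\varepsilon$-barrier. By monotonicity they stay below every $\varepsilon/\sqrt{r+1}$-barrier. Thus $\rho(a,a')\le\sqrt r\,\varepsilon$ if the limit has $\|u_a-u_{a'}\|_Q\le1$, and $\rho(a,a')\ge\varepsilon/\sqrt{r+1}$ otherwise.

## 3 Methods

The algorithm requires two mild conditions.

- **Assumption 1.** Every class has expected size at least $C_0\Lambda$, for a sufficiently large constant $C_0$.
- **Assumption 2.** All entries of $M$ lie in $[-N,N]$.

We maintain feature weights $W$ and sample weights $Z$. These are matrices with orthonormal columns in $\mathbb R^p$ and $\mathbb R^n$, respectively. Unlike the weights in (1), they may have either sign.

Let $\theta_a=(M(a,y_\ell))_{\ell\le p}$ be the mean of a row of class $a$. Its weighted mean is $W^\top\theta_a=G\alpha_a$, where $G=W^\top[\theta_{a_1},\dots,\theta_{a_r}]$. Given $G$, the natural soft label of row $k$ is

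$$
h_k=\frac{\sum_a\pi_a\,\alpha_a\exp(-\|W^\top X_{k\cdot}-G\alpha_a\|^2/2)}{\sum_a\pi_a\exp(-\|W^\top X_{k\cdot}-G\alpha_a\|^2/2)}. \tag{5}
$$

Columns receive soft labels in the same way, from $Z$ and the analogous matrix $G'$.

The matrices $G,G'$ are unknown, but they are small enough to enumerate. We also enumerate the positions of the anchors, much as Alon et al. (1998) enumerate a few vertices of a hidden clique. Below, "guess" means that every possibility is tried. Fix $\kappa\in[e,N]$ and set

$$
T=\lceil4r\log N/\log\kappa\rceil\le5\Lambda,\qquad \tau=30\Lambda^{3/2}.
$$

**Algorithm 1: Learning the affinity of rows $i$ and $j$**

1. Split the other rows into fixed folds $I_0,\dots,I_T$, with $|I_0|\ge n/4$ and $|I_t|\ge n/(4T)$. Split the columns likewise into $J_0,\dots,J_T$.
2. Guess $r$ rows in $I_0$ and $r$ columns in $J_0$. Initialize $Z$ and $W$ with their coordinate vectors.
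3. For $t=1,\dots,T$:
   - Guess the rows of $G$ and $G'$ not yet guessed, with entries in $N^{-10}\mathbb Z\cap[-N^2,N^2]$.
   - Compute the soft labels (5) of the lines in $I_t$ and $J_t$.
   - Form the $n\times r$ matrix with rows $h_k$ for $k\in I_t$ and zeros elsewhere. Append an orthonormal basis of its column space to $Z$. Extend $W$ from $J_t$ in the same way.
4. Set $\Phi_{ij}=0$ if some sequence of guesses gives $\|W^\top(X_{i\cdot}-X_{j\cdot})\|>\tau$. Otherwise set $\Phi_{ij}=1$.

Applying the procedure to $X^\top$ gives $\Psi$. There are at most $N^{30r^2T}$ sequences of guesses, so all affinities are computed in $N^{O(r^2T)}$ real operations.

### 3.1 Convergence

The *correct run* selects the first line of each anchor class in $I_0$ and $J_0$, and always guesses the rounded true values of $G$ and $G'$. Let $\mathsf U$ and $\mathsf V$ have rows $u_{z_i}$ and $v_{y_\ell}$. After round $t$ of this run, put

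$$
P_t=\mathsf U^\top ZZ^\top\mathsf U,\qquad Q_t=\mathsf V^\top WW^\top\mathsf V.
$$

**Proposition 1.** *Under Assumptions 1 and 2, with probability at least $1-N^{-4}$, the correct run exists and some $(P_t,Q_t)$ with $t<T$ is an $\varepsilon$-barrier with $\varepsilon^2=C\kappa\Lambda^3$.*

*Proof.* By Assumption 1, $N$ is large and all anchor classes occur in $I_0,J_0$ except with probability $N^{-6}$. With the same allowance, every line of $E$ has norm at most $N$. The sequence $Q_t$ increases from $Q_0=A_\omega$, and (4) gives $Q_t\preceq prA_\omega$. The corresponding statements hold for $P_t$.

Condition on the labels of folds $0,\dots,t$ and on the entries they index. This fixes $Z$ and $W$ after round $t$. The vectors

$$
Z^\top X_{\cdot\ell}=Z^\top\mathsf Uv_{y_\ell}+Z^\top E_{\cdot\ell},\qquad \ell\in J_{t+1},
$$

are then independent Gaussian observations of precision $P_t$. Let $\hat v_\ell$ be the exact posterior means, let $m=|J_{t+1}|$, and put

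$$
Y_\ell=v_{y_\ell}v_{y_\ell}^\top-(v_{y_\ell}-\hat v_\ell)(v_{y_\ell}-\hat v_\ell)^\top,\qquad \mathbb EY_\ell=F_\omega(P_t)/p.
$$

Let $Y_\ell'$ be the same matrix formed with the computed soft label, read in the anchor basis. A projection $\Pi$ satisfies $\|\Pi x\|^2\ge\|x\|^2-\|x-x'\|^2$ for every $x'$ in its range. Therefore $Q_{t+1}\succeq Q_t+\sum_\ell Y'_\ell$.

Rounding moves each center in (5) by at most $N^{-8}$, while the distances there are at most $N^2$. Each exponent thus changes by at most $2N^{-6}$, and each coordinate of a soft label by at most $5N^{-6}$. In anchor coordinates $A_\omega$ is the identity and $\|Y'_\ell-Y_\ell\|\le25rN^{-6}$. Hence $\sum Y'_\ell\succeq\sum Y_\ell-A_\omega$, and

$$
Q_{t+1}\succeq\sum_\ell Y_\ell. \tag{6}
$$

Set $\nu=800r^2\log N$ and $H=(m/p)F_\omega(P_t)+\nu A_\omega$. By (4) and convexity, both $H^{-1/2}v_{y_\ell}$ and $H^{-1/2}\hat v_\ell$ have squared norm at most $r/\nu$. The matrices $\bar Y_\ell=H^{-1/2}Y_\ell H^{-1/2}$ therefore satisfy

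$$
\|\bar Y_\ell\|\le3\sqrt{r/\nu}\,\|H^{-1/2}\hat v_\ell\|\le3r/\nu,\qquad \sum_\ell\mathbb E\|\bar Y_\ell\|^2\le9r^2/\nu.
$$

We use the matrix Bernstein inequality (Tropp 2012). For independent centered symmetric $r\times r$ matrices $B_\ell$ with $\|B_\ell\|\le b$ and $\|\sum\mathbb EB_\ell^2\|\le\sigma^2$, it gives

$$
\mathbb P\Big(\Big\|\sum B_\ell\Big\|\ge x\Big)\le2r\exp\{-x^2/(2\sigma^2+2bx/3)\}.
$$

Take $x=1/2$. Except with probability $2rN^{-10}$, we obtain $\sum Y_\ell\succeq(m/p)F_\omega(P_t)-H/2$. Combining this with (6) and $A_\omega\preceq Q_{t+1}$, and arguing symmetrically for rows, yields for all $t<T$

$$
F_\omega(P_t)\preceq8\nu T\,Q_{t+1},\qquad F_\pi(Q_t)\preceq8\nu T\,P_{t+1}. \tag{7}
$$

The product $\det P_t\det Q_t$ grows by a factor of at most $N^{4r}\le\kappa^T$ overall. It grows by a factor greater than $\kappa$ in any step where $P_{t+1}\preceq\kappa P_t$ or $Q_{t+1}\preceq\kappa Q_t$ fails. So both relations hold for some $t<T$. For this $t$, (4) and (7) give (3) with $\varepsilon^2=8\nu T\kappa$. ∎

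### 3.2 Unknown Parameters

Algorithm 1 uses the model only through $\pi$, $\omega$ and the coordinates $\alpha$. If $K+L\le K_0$ for a known constant $K_0$, these can be guessed on the same grid, together with $K,L,r$. Class probabilities exceed $1/N$, so the soft labels of the correct run still change by only $O(N^{-6})$. The number of runs grows by a factor $N^{O(K_0^2)}$. After enlarging $\tau$ by a constant factor, the guarantees below then hold with no knowledge of the model, and with constants depending on $K_0$.

## 4 Finite-Sample Bounds for Low-Rank Biclustering

For the lower bound, consider the following experiment. Row 1 has class $a$ or $a'$ with equal probability, and $x=\pm1$ records which. At most $D$ other lines have arbitrary prescribed classes. The remaining classes and the noise follow (2). If row 2 is prescribed class $a$, then finding $x$ amounts to finding the correct affinity $\Phi_{12}$.

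**Theorem 1.** *The following hold for every $M,\pi,\omega,n,p$, and likewise for columns.*

*(i) In the experiment above, every polynomial $f$ of degree at most $D$ satisfies*

$$
|\mathbb E[xf(X)]|\le C\,D^{7/2}\Lambda^{3/2}\,\rho(a,a')\,\sqrt{\mathbb Ef(X)^2}.
$$

*(ii) Under Assumptions 1 and 2, with probability at least $1-1/N$, Algorithm 1 returns, simultaneously for all $i\ne j$,*

$$
\Phi_{ij}=1\ \text{ if } z_i=z_j,\qquad \Phi_{ij}=0\ \text{ if } \rho(z_i,z_j)>C\sqrt\kappa\,\Lambda^3.
$$

The proof is in Appendix B. To see how the two parts meet, fix $r$ and $\delta\in(0,1)$ and let $N$ grow.

- If $\rho\le N^{-\delta}$, every polynomial of degree at most $N^{\delta/4}$ has vanishing correlation with the answer, even when its coefficients depend on the model.
- If $\rho\ge N^\delta$, the choice $\kappa=N^\delta$ separates the two classes without error in time $N^{O(r^3/\delta)}$.

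The choice $\kappa=e$ narrows the gap to a power of $Dr\log N$, at the cost of quasi-polynomial time.

The theorem applies to each pair separately, so it also covers matrices in which only some clusters can be recovered. Taking one column class to be the noise class gives the threshold for feature selection. When all indices are large, $\Phi$ and $\Psi$ are the true co-membership matrices. The fusion penalty in (1) then vanishes exactly on the matrices that are constant on the true biclusters.

## 5 Performance with Uninformative Features

### 5.1 Varying the Number of Noise Features

We first evaluate $\rho$ for a design modeled on the simulations of Rosen, Chi and Xu (2026), without their column rescaling. Fix $\pi$ and a $K\times L_0$ matrix $M_0$ whose columns have mean zero under $\pi$. Assume that

$$
\sum_{b\in\mathcal B}\{M_0(a,b)-M_0(a',b)\}\ne0\quad\text{for all }a\ne a'\text{ and nonempty }\mathcal B. \tag{8}
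$$

This holds almost surely when the centroids are drawn from a density and then centered. Let $M=\mu[M_0,0]$. Give each informative class probability $s/(L_0p)$, where $1\le s\le p/2$.

**Proposition 2.** *For $a\neq a'$ and large $N$, with constants depending on $M_0$ and $\pi$,*

$$
\frac{\rho_*}{(\log N)^{1/4}}\lesssim\rho(a,a')\lesssim\rho_*,\qquad 
\rho_*=\mu\min\Big\{\sqrt s,\ \max\Big(\frac s{\sqrt p},\ n^{1/4},\ \Big(\frac{ns^2}p\Big)^{1/4}\Big)\Big\}.
$$

Suppose $\mu^2s$ is polynomially large. If $\mu^4n$ is too, any polynomial number of noise features can be tolerated. If $\mu^4n$ is polynomially small, the limit is $p\approx\max(\mu^2s^2,\mu^4s^2n)$. These scales are familiar from submatrix recovery and sparse clustering (Schramm and Wein 2022; Even et al. 2025). Here they all follow from Definition 1.

### 5.2 Varying the Number of Rounds

Algorithm 1 alternates $O(r/\delta)$ times. We next ask whether one screening step, or any fixed number of them, could replace joint learning.

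Put $\eta=p^{-3/4}$. In each round, a *reweighting scheme* chooses a score function $\varphi:\mathbb R^n\to(0,\infty)$, depending arbitrarily on what it has seen. This defines weights $w_\ell=\varphi(X_{\cdot\ell})/\sum_k\varphi(X_{\cdot k})$. The scheme then sees:

- the values of $\lfloor1/\eta\rfloor$ columns drawn independently from $w$;
- the matrix $X\operatorname{diag}(w)X^\top$, with independent $N(0,\eta^2)$ errors in its entries.

Computation is unrestricted. Uniform weights reveal the normalized squared distances between rows, with error well below their sampling fluctuation $p^{-1/2}$. Scores close to indicators perform screening by any statistic of a column and the earlier output. The class does not include column affinities or the enumeration in Algorithm 1.

Our example adapts the staircase idea from supervised learning (Abbe et al. 2022). Fix $R\ge2$, and let $\mu=n^{-1/3}$ and $p=n^{25}$. A row class is a uniform sign vector $(\xi^1,\dots,\xi^R)$, and $\xi^0=1$. For $1\le k\le R$, a column has *level* $k$ with probability $n/p$, and then has mean $\mu(\xi^{k-1}+\xi^k)$. All other columns are noise. The rank is $R$.

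**Theorem 2.** *As $n\to\infty$, a polynomial-time scheme with $R$ rounds recovers every row class with probability tending to one. No scheme with $R-1$ rounds decides whether rows 1 and 2 agree in $\xi^R$ with probability above $1/2+o(1)$.*

Both results of this section are proved in Appendix C.

## 6 Discussion

For checkerboards of bounded rank, alternating between feature weights and sample weights attains the best signal exponent available to low-degree polynomials, whatever the number of clusters. Theorem 2 shows that no fixed number of screening steps can replace the alternation. Together these results support the principle behind biconvex biclustering, although we do not analyze the iterations used to minimize (1).

Low-degree bounds are evidence of computational hardness and do not prove it for all algorithms (see Buhai et al. 2025). Algorithm 1 has a large running-time exponent, and it needs the model parameters when the number of clusters is unbounded. Our bounds do not locate sharp constants. They also lose powers of $r$, so the results of Even et al. (2025) remain sharper for their models of polynomially large rank.

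## Appendix A. Results for Gaussian Side Information

Fix an $\varepsilon$-barrier with $\|u_a-u_{a'}\|_Q\le1$. Change basis by the positive definite matrix $B$ satisfying

$$
B^2=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}.
$$

Then $BPB=B^{-1}QB^{-1}$, so **we may assume $P=Q$**. This is the balancing transformation of control theory (Moore 1981).

Call row 1 and the prescribed lines *fixed*, and all other lines *free*. For a line $w$, let $\zeta_w$ be its factor, $u_{z_w}$ or $v_{y_w}$. Let $n_w=n$ for rows and $n_w=p$ for columns.

Independently for each free line, draw $g_w$ and reveal

$$
S_w=\begin{cases}Q^{1/2}\zeta_w+\sqrt2\,g_w,&\|g_w\|\le\sqrt r+\sqrt{2\log N},\\ \text{a flag together with }\zeta_w,&\text{otherwise.}\end{cases}
$$

A flag has probability at most $1/N$. For fixed lines, $S_w$ is trivial. Given $S=(S_w)$, the factors remain independent. Put

$$
\bar\zeta_w=\mathbb E[\zeta_w\mid S_w],\qquad \tilde\zeta_w=\zeta_w-\bar\zeta_w,\qquad \beta=\sqrt{50D\Lambda},
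$$

$$
\Gamma_{w,k}=\mathbb E\big[Q^{-1/2}\tilde\zeta_w\otimes(Q^{1/2}\tilde\zeta_w)^{\otimes k}\,\big|\,S_w\big].
$$

For a scalar, vector or tensor function $\phi$ of $S_w$, write $\|\phi\|_*=(n_w\,\mathbb E\|\phi\|_F^2)^{1/2}$.

**Lemma 1.** *Every line satisfies*

$$
\|Q^{1/2}\tilde\zeta_w\|\le\beta,\qquad\|Q^{-1/2}\bar\zeta_w\|\le\varepsilon,\qquad\|\tilde\zeta_w\|^2\le2\varepsilon\beta. \tag{9}
$$

*Every free line satisfies, for $0\le k\le D$,*

$$
\|Q^{-1/2}\bar\zeta_w\|_*\le\varepsilon\beta,\qquad\|\Gamma_{w,k}\|_*\le\varepsilon\beta^{k+1},\qquad\big\|\mathbb E[\|\tilde\zeta_w\|^2\mid S_w]\big\|_*\le\varepsilon\beta^3. \tag{10}
$$

*Proof.* We drop the subscript $w$. For an unflagged free line, $Q^{1/2}\zeta$ lies in a known ball of radius $\sqrt2(\sqrt r+\sqrt{2\log N})$. Hence $\|Q^{1/2}\tilde\zeta\|^2\le48\Lambda$. Flagged and prescribed lines have $\tilde\zeta=0$, and row 1 has $\|Q^{1/2}\tilde\zeta\|\le1/2$. By (3), $\|Q^{-1/2}\zeta\|\le\varepsilon$. Together with $\|\tilde\zeta\|^2=\langle Q^{-1/2}\tilde\zeta,Q^{1/2}\tilde\zeta\rangle$, this proves (9).

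Since $\Gamma_0=0$, take $k\ge1$. Introduce further independent observations $S_j'=Q^{1/2}\zeta+\sqrt{2k}\,g_j$ for $j\le k$. Let $\psi=Q^{-1/2}\zeta$ and $\psi^+=\mathbb E[\psi\mid S,S']$. We claim that

$$
n_w\,\mathbb E\|\psi^+\|^2\le7r\varepsilon^2. \tag{11}
$$

Let $\mathcal G$ be generated by $S'$ and the untruncated observation $Q^{1/2}\zeta+\sqrt2g$. Their total precision is $Q$. So $\psi^0=\mathbb E[\psi\mid\mathcal G]$ satisfies $n_w\mathbb E\|\psi^0\|^2\le r\varepsilon^2$, by (3). Let $\mathcal F$ be the flag event and $q=\mathbb P(\mathcal F\mid\mathcal G)$. Conditioning on $\mathcal G$ as well as $S$ can only increase the second moment, so

$$
\mathbb E\|\psi^+\|^2\le\varepsilon^2\mathbb P(\mathcal F)+\mathbb E\frac{\|\mathbb E[\psi1_{\mathcal F^c}\mid\mathcal G]\|^2}{1-q}.
$$

If $q\le1/2$, the fraction is at most $2(\|\psi^0\|+\varepsilon q)^2\le4\|\psi^0\|^2+2\varepsilon^2q$. Otherwise it is at most $\varepsilon^2(1-q)\le\varepsilon^2q$. Since $\mathbb Eq\le1/N$, (11) follows. Jensen's inequality then gives the first bound in (10).

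The tensor $H=\bigotimes_{j\le k}(S'_j-Q^{1/2}\bar\zeta)$ is a function of $(S,S')$. Given $(\zeta,S)$, its mean is $(Q^{1/2}\tilde\zeta)^{\otimes k}$, and its mean squared norm is at most $(48\Lambda+2kr)^k\le\beta^{2k}$. Consequently

$$
\Gamma_k=\mathbb E\big[(\psi^+-\mathbb E[\psi^+\mid S])\otimes H\,\big|\,S\big].
$$

Cauchy–Schwarz and (11) give the second bound. The third follows from $\mathbb E[\|\tilde\zeta\|^2\mid S]=\operatorname{tr}\Gamma_1\le\sqrt r\,\|\Gamma_1\|_F$. ∎

## Appendix B. Proof of Theorem 1

We use the following published bound.

**Lemma 2** (Schramm and Wein 2022, Theorem 2.2 and Section 2.5). *Let $X=\Theta+E$, where $E$ has independent standard Gaussian entries and is independent of the bounded pair $(x,\Theta)$. Every polynomial $f$ of degree at most $D$ satisfies*

$$
(\mathbb E[xf(X)])^2\le\mathbb Ef(X)^2\ \sum_{d=0}^D\frac1{d!}\sum_{e_1,\dots,e_d}\operatorname{cum}(x,\Theta_{e_1},\dots,\Theta_{e_d})^2,
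$$

*where the $e_j$ range over matrix entries and $\operatorname{cum}$ is the joint cumulant.*

Their statement takes $x$ to be a function of $\Theta$. Replacing $x$ by $\mathbb E[x\mid\Theta]$ changes neither side.

### Proof of (i)

Take any $\varepsilon>\rho(a,a')$ and the side information of Appendix A. We apply Lemma 2 given $S$, with $\Theta_{i\ell}=\zeta_i^\top\zeta_\ell$. The term $d=0$ vanishes because $\mathbb E[x\mid S]=0$. The main step is the estimate

$$
\mathbb E\operatorname{cum}(x,\Theta_{e_1},\dots,\Theta_{e_d}\mid S)^2\le(6D\varepsilon\beta^3)^{2d}\prod_w n_w^{-1}, \tag{12}
$$

where the product runs over the distinct free lines met by $e_1,\dots,e_d$.

**Expansion.** Write

$$
\Theta_{i\ell}=\bar\zeta_i^\top\bar\zeta_\ell+\tilde\zeta_i^\top\bar\zeta_\ell+\bar\zeta_i^\top\tilde\zeta_\ell+\tilde\zeta_i^\top\tilde\zeta_\ell.
$$

The first term is constant given $S$ and drops out of the cumulant. Call the last term an *edge* between $i$ and $\ell$. A *message to $w$* is a variable $\langle Q^{1/2}\tilde\zeta_w,m\rangle$ whose vector $m$ depends only on $S$. The second term is a message to $i$ with $m=Q^{-1/2}\bar\zeta_\ell$, and we call $\ell$ its *source*. The third term is symmetric.

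Multilinearity gives $3^d$ cumulants of $x$, edges and messages. In one of these, call a line *active* if it meets an edge or receives a message. A joint cumulant vanishes when its arguments split into two independent groups. We may therefore assume that every active line is joined to row 1 by edges.

Expand the cumulant over partitions of its $d+1$ arguments. A partition with $j$ blocks contributes $\pm(j-1)!$ times the product of the conditional moments of its blocks. These coefficients have total absolute value at most $(d+1)^d\le(2D)^d$. By Minkowski's inequality, (12) follows if every such product of moments has $L^2$ norm at most

$$
(\varepsilon\beta^3)^d\prod_w n_w^{-1/2}. \tag{13}
$$

**Pruning.** Fix a partition. Suppose a free line $w$ meets exactly one remaining edge, counted over all blocks, and let $w'$ be the other endpoint. In the block containing this edge, $\zeta_w$ appears only in the edge and in some messages to $w$, with vectors $m_1,\dots,m_k$.

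Integrate out $\zeta_w$ in that block. This *absorbs* those messages and replaces the edge by a message to $w'$. The new vector is the contraction of $\Gamma_{w,k}$ with $m_1,\dots,m_k$, so its norm is at most $\|\Gamma_{w,k}\|_F\prod_j\|m_j\|$.

Repeat this for as long as possible. Removing a leaf preserves connectivity to row 1. Hence every unpruned active free line $w$ ends with degree $d_w\ge2$.

**The remaining graph.** Bound $|x|$ by 1, each unabsorbed message by $\beta\|m\|$, and each remaining edge by $\|\tilde\zeta_i\|\|\tilde\zeta_\ell\|$. Every block moment now factors over lines. If the edges at $w$ are divided among the blocks as $d_w=\sum_jd_{w,j}$, Jensen's inequality gives

$$
\prod_j\mathbb E[\|\tilde\zeta_w\|^{d_{w,j}}\mid S_w]\le\mathbb E[\|\tilde\zeta_w\|^{d_w}\mid S_w].
$$

The product of moments is thus bounded in absolute value by the product of these factors:

1. $\|Q^{-1/2}\bar\zeta_w\|$ for each original message, where $w$ is its source;
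2. $\|\Gamma_{w,k}\|_F$ for each pruned line $w$, where $k$ is the number of messages it absorbed;
3. $\beta$ for each unabsorbed message;
4. $\mathbb E[\|\tilde\zeta_w\|^{d_w}\mid S_w]$ for each line that still meets an edge.

**Counting factors.** An active free line has exactly one factor of type 2 or 4. Every other free line in the tuple has a factor of type 1. For each free line, bound this one factor in $\|\cdot\|_*$. Bound all other factors uniformly by (9). The $S_w$ are independent, so this produces $\prod_w n_w^{-1/2}$.

By (9) and (10), each original or newly created message costs at most $\varepsilon\beta$, and one further $\beta$ through type 2 or 3. A factor of type 4 costs at most $(2\varepsilon\beta)^{(d_w-2)/2}\varepsilon\beta^3$ at a free line and $(2\varepsilon\beta)^{d_w/2}$ at a fixed line. Both are at most $(\varepsilon\beta^3)^{d_w/2}$, so each remaining edge costs $\varepsilon\beta^3$. The messages and remaining edges number $d$ in total. This proves (13), and hence (12).

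**Summation.** The *pattern* of a tuple records, for each of its $2d$ endpoints, either the fixed line or the order of first appearance of the free line on its side. There are at most $(D+1+d)^{2d}\le(3D)^{2d}$ patterns. Each is shared by at most $\prod_wn_w$ tuples. Put $\chi=18D^2\beta^3\varepsilon$. Lemma 2, (12), and Cauchy–Schwarz over $S$ give

$$
(\mathbb E[xf(X)])^2\le(e^{\chi^2}-1)\,\mathbb Ef(X)^2.
$$

If $\chi\le1$, the factor is at most $2\chi^2$. If $\chi>1$, the same bound holds because $|x|=1$. Letting $\varepsilon\downarrow\rho(a,a')$ proves (i). ∎

### Proof of (ii)

Fix $i,j$ and their classes, and put $\Delta=u_{z_i}-u_{z_j}$. For each fixed sequence of guesses, $W$ is independent of the noise in these two rows and has at most $r(T+1)$ columns. There are at most $e^{150\Lambda^3}$ sequences. Gaussian concentration and a union bound give

$$
\|W^\top(E_{i\cdot}-E_{j\cdot})\|\le\tau
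$$

for all runs, except with probability $N^{-4}$. On this event, $z_i=z_j$ implies $\Phi_{ij}=1$.

Conversely, suppose $\Phi_{ij}=1$. The correct run then has $\|\Delta\|_{Q_T}\le2\tau$. Take the $\varepsilon$-barrier $(P_t,Q_t)$ of Proposition 1. By monotonicity of $F_\pi$ and $F_\omega$, the pair $(P_t,Q_t)/(4\tau^2)$ is a $2\tau\varepsilon$-barrier. In it, $\Delta$ has norm at most 1. Hence

$$
\rho(z_i,z_j)\le2\tau\varepsilon\le C\sqrt\kappa\,\Lambda^3.
$$

A union bound over pairs completes the proof. ∎

## Appendix C. Proofs for Section 5

### Proof of Proposition 2

Factor $M_0(a,b)=u_a^\top v_b^0$ and take $v_b=\mu v_b^0$. Then $\mathbb Eu=0$. Put $\Delta=u_a-u_{a'}$ and $\sigma=\mu^2\max(1,s^2/p)$. In this notation,

$$
\rho_*=\min\big\{\mu\sqrt s,\ \max\big(\sigma^{1/2},(n\sigma\mu^2)^{1/4}\big)\big\}.
$$

**Upper bound.** We always have $F_\omega(P)\preceq p\,\mathbb Evv^\top\preceq C\mu^2sI$. Taking $Q$ a small constant multiple of $I$ and $P$ large gives $\rho\lesssim\mu\sqrt s$.

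For the other term, let $\mathcal L_v=\exp(g^\top P^{1/2}v-\|v\|_P^2/2)$. For any vector $e$,

$$
e^\top F_\omega(P)e=p\,\mathbb E_g\frac{(\mathbb E_v[e^\top v\,\mathcal L_v])^2}{\mathbb E_v\mathcal L_v},\qquad\mathbb E_g\mathcal L_v\mathcal L_{v'}=\exp(v^\top Pv').
$$

The noise class makes the denominator at least $1/2$. With $P=\mu^{-2}I$, this gives $F_\omega(P)\preceq C\mu^2(s^2/p)I$.

Apply the same formula to rows, with $Q=qI$ and $q\le1$. Since $\mathbb Eu=0$, Jensen's inequality bounds the denominator below by a constant. For unit $e$, the numerator has mean

$$
\mathbb E\big[(e^\top u)(e^\top u')\{\exp(qu^\top u')-1\}\big]\lesssim q.
$$

Hence $F_\pi(Q)\preceq CnqI$. Choose $q=C\sigma/\varepsilon^2$. Then (3), $q\le1$ and $\|\Delta\|_Q\le1$ all hold once $\varepsilon^2\ge C'\sigma$ and $\varepsilon^4\ge C'n\sigma\mu^2$.

**Lower bound.** Take an $\varepsilon$-barrier with $\|\Delta\|_Q\le1$. For every statistic $h$ of $P^{1/2}v+g$, Cauchy–Schwarz gives

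$$
e^\top F_\omega(P)e\ge p\,(\mathbb E[h\,e^\top v])^2/\mathbb Eh^2. \tag{14}
$$

The same holds for $F_\pi$, with $n$ in place of $p$.

Suppose some $\|v_b\|_P$ exceeds a large multiple of $\sqrt{\log N}$. Project the $L_0+1$ centers on the direction of $P^{1/2}v_b$. Threshold in the middle of the largest gap between $0$ and $\|v_b\|_P$. This identifies a nonempty set $\mathcal B$ of informative classes, with error at most $N^{-2}$ in each class. Let $h$ be the resulting indicator and let $e=\Delta$. By (8) and (14), $\varepsilon^2\gtrsim\mu^2s$.

Otherwise $P\preceq C\mu^{-2}(\log N)I$, because the $v_b^0$ span $\mathbb R^r$. By (3), and by (14) with $h=1$, we have $\varepsilon^2Q\succeq\sigma ee^\top$, where $e$ is either $v_1^0$ or the average of the $v_b^0$. In both cases $e^\top\Delta\ne0$ by (8), so $\varepsilon^2\gtrsim\sigma$.

Now consider the row statistic

$$
h=(\sqrt\sigma/\varepsilon)\,e^\top Q^{-1/2}(Q^{1/2}u+g).
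$$

It has $\mathbb Eh^2\lesssim1$ and $\mathbb E[h\,e^\top u]\gtrsim\sqrt\sigma/\varepsilon$. Hence

$$
n\sigma/\varepsilon^2\lesssim e^\top F_\pi(Q)e\le\varepsilon^2e^\top Pe\lesssim\varepsilon^2\mu^{-2}\log N.
$$

This gives $\varepsilon^4\gtrsim n\sigma\mu^2/\log N$. ∎

### Proof of Theorem 2

Constants here may depend on $R$. Regard each $\xi^k$ as a vector in $\{\pm1\}^n$. Condition on the column classes. With probability tending to one, each level has between $n/2$ and $2n$ columns, and at least $p/2$ columns are noise. All columns have squared norm at most $10n$, except with probability exponentially small in $n$.

**$R$ rounds suffice.** With high probability, $\langle X_{\cdot\ell},\xi^k\rangle$ is uniformly within $O(\sqrt{n\log n})$ of $\mu n$ when the mean of column $\ell$ involves $\xi^k$, and of zero otherwise.

Suppose $\xi^0,\dots,\xi^{t-1}$ are known. Give score 1 to a column if its inner product with $\xi^{t-1}$ exceeds $\mu n/2$ and, for $t\ge2$, its inner product with $\xi^{t-2}$ does not. Give score $p^{-3}$ otherwise. With high probability, the distinct sampled columns are exactly those of level $t$. Their average is within $O(\sqrt{\log n/n})=o(\mu)$ of $\mu(\xi^{t-1}+\xi^t)$ in every coordinate. This determines $\xi^t$.

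**$R-1$ rounds do not.** Compare two executions with the same history and score function, one of which has extra columns of total weight at most $\vartheta$. Their sampling laws differ by at most $\vartheta$ in total variation. Their weighted Gram matrices differ by at most $20n\vartheta$ in Frobenius norm. Given the data, their next outputs can therefore be coupled to disagree with probability at most

$$
11n\vartheta/\eta. \tag{15}
$$

In the *restricted* execution, round $t$ uses only the noise columns and the levels up to $t$. Its output after $R-1$ rounds is independent of $\xi^R$. It suffices to couple it to the true execution. For the score $\varphi_t$ used in round $t$, put

$$
q_t(x)=\frac{\varphi_t(x)}{\varphi_t(x)+\sum_{\ell\text{ noise}}\varphi_t(X_{\cdot\ell})}.
$$

This bounds the weight that an extra column $x$ would receive.

First add one independent noise column $x^+$ to every round of the restricted execution. In this augmented execution the noise columns are exchangeable, so $\mathbb Eq_t(x^+)\le2/p$. By Markov's inequality, all $q_t(x^+)$ are at most $p^{-7/8}$ except with probability $O(p^{-1/8})$. Coupling round by round with (15) transfers this to the restricted execution, of which $x^+$ is independent:

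$$
\mathbb P\{q_t(x^+)>p^{-7/8}\}=O(np^{-1/8}). \tag{16}
$$

In the restricted execution, the function $q_t$ depends only on the noise columns, the levels below $t$, and independent randomness. A column of level above $t$ is therefore independent of $q_t$. Its likelihood ratio with respect to $N(0,I_n)$ has second moment

$$
\Big(\tfrac34+\tfrac14\cosh(4\mu^2)\Big)^n\le e^{8n\mu^4}\le2
$$

for large $n$. By Cauchy–Schwarz and (16), such a column has $q_t>p^{-7/8}$ with probability $O(n^{1/2}p^{-1/16})$. A union bound over these columns and over rounds gives probability $O(n^{3/2}p^{-1/16})=o(1)$.

Outside this event, the columns omitted in each round have total weight $O(np^{-7/8})$, as long as the true and restricted histories agree. By (15), the two executions can be coupled to agree throughout, except with probability $o(1)+O(n^2p^{-1/8})=o(1)$. ∎
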